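# Finite Elements with Switch Detection for Systems with Heaviside Step Functions: Existence of Solutions and Full-Order Convergence up to the Sharp Contact Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Finite Elements with Switch Detection (FESD) discretizes a nonsmooth system by Runge–Kutta equations with unknown step sizes. Its convergence theorem assumes that these equations are solvable, that their solution is regular, and that it selects the correct active sets. Solvability was left as an open problem. For $s$-stage collocation methods of order $p>s$, we prove solvability and convergence of order $p$ from conditions on the exact trajectory alone. The result covers sliding of any codimension, spontaneous switches, simultaneous arrivals, grazing, and tangencies of order up to $s$. At order $s+1$ the equations can be unsolvable on every grid. We also show that an exit from sliding can produce a continuum of solutions, some only of order two. One added condition repairs this: for simple switches, all solutions then have order $p$, and there are isolated solutions whose sensitivities of every order converge with order $p$.

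**Keywords:** discontinuous differential equations, Filippov systems, switch detection, collocation, sensitivities

## 1. Introduction

Let $\gamma$ be the Heaviside function with its jump filled in: $\gamma(y)=\{0\}$ for $y<0$, $\gamma(0)=[0,1]$ and $\gamma(y)=\{1\}$ for $y>0$. Let $\Gamma$ apply $\gamma$ componentwise. We consider

$$\dot x=f(x,\alpha),\qquad \alpha\in\Gamma(\psi(x)),\qquad x(0)=x_0,\quad t\in[0,T],\tag{1}$$

with $C^\infty$ maps $f:\mathbb R^{n_x}\times\mathbb R^{n_\psi}\to\mathbb R^{n_x}$ and $\psi:\mathbb R^{n_x}\to\mathbb R^{n_\psi}$. Constant controls are counted as states. The step representation of a Filippov system [12] has $f$ multi-affine in $\alpha$. We do not need this structure.

On a fixed grid, Runge–Kutta (RK) methods for (1) lose their order and give wrong sensitivities [6]. Locating the switches restores the order, as shown by Mannshardt [5] for crossings and by Stewart [3] for sliding. Baumrucker and Biegler [4] made the step sizes unknowns of a complementarity problem. Nurkanović, Sperl, Albrecht and Diehl [2] developed this into FESD. Nurkanović, Pozharskiy, Frey and Diehl [1] extended FESD to (1), and a version for projected dynamical systems followed in [7].

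The main result of [1], Theorem 16, asserts convergence with the order $p$ of the RK method. Three of its hypotheses concern the discrete solution: existence, regularity and correct prediction of active sets (Assumptions 12–14). Existence is called an open problem there, and we know of no later resolution. For collocation, [1, Theorem 18] gives order $p-1$ for first sensitivities. For an event-driven three-stage Radau scheme with sliding, Pytlak and Suski [8] prove order two for gradients.

Existence does not follow from the convergence of event-driven methods. FESD imposes sign conditions at all stages, which are less accurate than the grid values. Outside sliding modes it also forbids local refinement.

**Contributions.**

- Theorem 9 proves existence and order $p$ without any of the three hypotheses on the discrete solution. Single switches need not be transversal, and the solution of (1) need not be unique.
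- The bound $s$ on the order of tangency in Theorem 9 is sharp (Example 1). Its conditions on tangential and simultaneous switches cannot be dropped either (Examples 2 and 3).
- Theorem 13 treats *all* FESD solutions near a trajectory with simple switches. Their order is $p$ in the absence of tangential exits. Otherwise it is two, which is sharp (Example 4). An added exit condition restores order $p$.
- Theorem 14 gives isolated solutions for which all derivatives of the transition map converge with order $p$.

**Outline.** Section 2 describes exact solutions and Section 3 the discretization. Section 4 contains the convergence theory and Section 5 the examples.

**Notation.** We put $w(x,\alpha)=D\psi(x)f(x,\alpha)$ and $e=(1,\dots,1)$. Index sets as subscripts select components. For $\pi,\sigma\in\{-1,0,1\}^{n_\psi}$, we write $\pi\preceq\sigma$ if $\pi_j\in\{0,\sigma_j\}$ for all $j$. Positive constants $c,C$ do not depend on the grid.

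## 2. Properties of the step representation

### 2.1. Fixed mode

A *mode* is a vector $\sigma\in\{-1,0,1\}^{n_\psi}$. It is *sliding* if $K=K(\sigma)=\{j:\sigma_j=0\}$ is nonempty. In mode $\sigma$, system (1) consists of the differential-algebraic equation

$$\dot x=f(x,\alpha),\qquad \psi_K(x)=0,\qquad \alpha_j=\tfrac12(1+\sigma_j)\quad(j\notin K)\tag{2}$$

and the inequalities $g_j\ge0$. Here $g_j=\sigma_j\psi_j(x)$ for $j\notin K$ is a *state guard*, and $g_j=\alpha_j(1-\alpha_j)$ for $j\in K$ is a *multiplier guard*.

A point $(x,\alpha)$ is *regular for $\sigma$* if it satisfies the algebraic equations in (2), $w_K=0$, and $\partial w_K/\partial\alpha_K$ is invertible. This is the rank condition of [1, Assumption 7]. Near such a point, $w_K(y,\alpha)=0$ and the last equation of (2) define a smooth function $\alpha=\omega(y)$. We denote the flow of $\dot y=f(y,\omega(y))$ by $\varphi_t$. It preserves $\psi_K$.

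**Definition 1.** A solution of (1) is *piecewise regular* if there are times $0=\tau_0<\dots<\tau_{M+1}=T$ and modes $\sigma^0,\dots,\sigma^M$, with $\sigma^k\ne\sigma^{k+1}$, such that the following holds. On each *arc* $I_k=[\tau_k,\tau_{k+1}]$ the solution is given by a smooth solution $(x^k,\alpha^k)$ of (2) in mode $\sigma^k$, consisting of regular points, with guards $g_j^k(t)\ge0$.

A *contact* is a zero of some $g^k_j$ in $I_k$. Its *order* is its multiplicity for a state guard, and its multiplicity plus one for a multiplier guard. A contact in the interior of $I_k$ is a *touching point*.

We continue $(x^k,\alpha^k)$ slightly beyond $I_k$ as a solution of (2). Appending a clock state changes neither (1) nor its discretization and makes each arc an embedded curve. We may therefore regard $\omega$ and $\varphi$ as defined on a neighborhood of the whole arc.

### 2.2. Mode changes

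Fix a switching time $\tau=\tau_{k+1}<T$. Put $x^*=x(\tau)$ and $Z=\{j:\psi_j(x^*)=0\}$. Let $E=\{j:g_j^k(\tau)=0\}$, and let $r=r_{k+1}$ be the largest multiplicity of these zeros, with $r=1$ if $E=\emptyset$.

A perturbation splits a simultaneous arrival at several surfaces into separate events. The next definition requires that finitely many transversal events lead to the outgoing mode.

**Definition 2.** Among the sign vectors $\pi\succeq\operatorname{sign}\psi(x^*)$, the *resolvable* ones are defined inductively. Every $\pi\preceq\sigma^{k+1}$ is resolvable. So is $\pi$ if there are a mode $\rho\succeq\pi$ and a point $(x^*,\beta)$ regular for $\rho$ such that, with $v=w(x^*,\beta)$:

1. $0<\beta_j<1$ on $K(\rho)$, $v_j\ne0$ on $Z\setminus K(\rho)$, and $\rho_jv_j>0$ whenever $\pi_j=0\neq\rho_j$;
2. the set $A=\{j\in Z:\rho_jv_j<0\}$ is nonempty, and setting $\rho$ to zero on any nonempty subset of $A$ gives a resolvable vector.

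**Definition 3.** The switch is *admissible* if

$$x^k(t)-x^{k+1}(t)=O(|t-\tau|^r)\tag{3}$$

and one of the following holds.

- (i) *Exit:* $E$ contains only multiplier guards, possibly none.
- (ii) *Single arrival:* $E$ consists of one state guard, and $r$ is odd.
- (iii) *Simultaneous arrival:* $E$ consists of several state guards, $r=1$, and setting $\sigma^k$ to zero on any nonempty subset of $E$ gives a resolvable vector.

Condition (3) is automatic for $r=1$. Hence spontaneous switches ($E=\emptyset$) and switches caused by one simple zero are admissible, whatever the outgoing mode.

**Proposition 4.** *The switch is also admissible in each of these cases.*

*(a) $n_\psi=1$, $\partial w/\partial\alpha<0$ on $\{x^*\}\times[0,1]$, and the contacts at $\tau$ have finite order.*

*(b) No $w_j(x^*,\cdot)$ with $j\in Z$ vanishes on $\Gamma(\psi(x^*))$.*

*(c) $E$ consists of state guards, $r=1$, and $w_Z(x^*,\alpha)=d-SD\alpha_Z$ on $\Gamma(\psi(x^*))$, with $S$ symmetric positive definite and $D$ positive diagonal. Moreover, if $\beta\in[0,1]^Z$ and each $j$ satisfies $\beta_j\in\{0,1\}$ or $(d-SD\beta)_j=0$, then no $j$ satisfies both.*

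Case (b) is the event-selected crossing of [9]. Case (c) describes coupled one-dimensional friction contacts with given normal loads. Its proof uses the familiar decay of speed along subgradient flows [13].

*Proof.* (a) At a crossing, $w(x^*,0)$ and $w(x^*,1)$ both point weakly in the crossing direction. Since $w(x^*,0)>w(x^*,1)$, the incoming one is nonzero, so $r=1$.

Otherwise one arc $(\tilde x,\tilde\alpha)$ slides and the other, $\bar x$, has mode $+1$, say. If $\bar x$ comes first and $r=1$, we are done. In the remaining cases $w(x^*,1)\ge0=w(x^*,\tilde\alpha(\tau))$, so $\tilde\alpha(\tau)=1$. Write $1-\tilde\alpha\sim\kappa(t-\tau)^\nu$ with $\kappa\neq0$. Gronwall's lemma gives $\bar x-\tilde x=O(|t-\tau|^{\nu+1})$, and hence

$$\tfrac{d}{dt}\psi(\bar x)\sim\kappa\,\partial_\alpha w(x^*,1)\,(t-\tau)^\nu .$$

If sliding comes first, then $r=\nu$ and (i) holds. If it comes second, then $\kappa>0$ and $r=\nu+1$. Since $\psi(\bar x)\ge0$ before $\tau$, $r$ is odd, so (ii) holds.

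(b) Here $\sigma^{k+1}_j=-\sigma^k_j=\operatorname{sign}w_j$ on $Z$. Obtain $\rho$ from $\pi$ by replacing each zero entry with $\operatorname{sign}w_j$. The set $A$ shrinks at each step.

(c) Given $\pi$, minimize the strictly convex function $v^\top S^{-1}v$, where $v=d-SD\beta$, over all $\beta\in[0,1]^Z$ with $\beta_j=(1+\pi_j)/2$ whenever $\pi_j\ne0$. Its gradient is $-2Dv$. The minimizer is therefore characterized by $\beta_j\in\gamma(v_j)$ whenever $\pi_j=0$. Obtain $\rho$ from $\pi$ by replacing each zero entry with $\operatorname{sign}v_j$. Regularity holds, and the last hypothesis gives condition 1 of Definition 2.

If $A=\emptyset$, then $\beta$ satisfies the optimality conditions on the whole cube. So does $\alpha_Z^{k+1}(\tau)$. The two coincide, and $\pi\preceq\rho=\sigma^{k+1}$. If $A\ne\emptyset$, then $\beta$ is feasible but not optimal for each vector in condition 2, so the minimum decreases strictly. There are finitely many sign vectors, and induction on the minimum finishes the proof. ∎

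## 3. FESD for the step representation

### 3.1. The FESD discretization

We use a collocation method $(a_{ml},b_m,c_m)$ with nodes $0<c_1<\dots<c_s\le1$ and order $p\ge s+1$. Recall that $p\le2s$. We require $c_s=1$ whenever a sliding mode occurs, including the modes $\rho$ of Definition 2. This covers Radau IIA with $s\ge2$, and Gauss–Legendre methods in the absence of sliding.

FESD with $N\ge2$ elements seeks step sizes $h_n>0$, grid points $t_{n+1}=t_n+h_n$ with $t_0=0$ and $t_N=T$, and stage values satisfying

$$X_{n,m}=x_n+h_n\sum_la_{ml}f(X_{n,l},\alpha_{n,l}),\qquad x_{n+1}=x_n+h_n\sum_lb_lf(X_{n,l},\alpha_{n,l}).\tag{4}$$

Call $x_n,X_{n,1},\dots,X_{n,s},x_{n+1}$ the *check points* of element $n$. The multipliers of [1] at these points are $\lambda^{\rm p}=\max(\psi,0)$ and $\lambda^{\rm n}=\max(-\psi,0)$. After eliminating them, the complementarity and cross complementarity conditions of [1] read

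$$\alpha_{n,m}\in\Gamma(\psi(Y))\quad\text{for every }m\text{ and every check point }Y\text{ of element }n.\tag{5}$$

An element satisfying (4) and (5) is *feasible*. Its mode has $\sigma_j=\pm1$ if $\pm\psi_j>0$ at some check point, and $\sigma_j=0$ otherwise. Thus an RK step for (2) is feasible if its state guards are nonnegative at all check points and its multiplier guards are nonnegative at all stages.

Step equilibration in [1] is the equation $(h_n-h_{n-1})\eta_n=0$, where

$$\eta_n=\prod_j\big(\Lambda^{\rm p}_{n-1,j}\Lambda^{\rm p}_{n,j}+\Lambda^{\rm n}_{n-1,j}\Lambda^{\rm n}_{n,j}\big)$$

and $\Lambda_n^{\rm p},\Lambda_n^{\rm n}$ are the sums of $\lambda^{\rm p},\lambda^{\rm n}$ over the check points of element $n$. Equivalently,

$$h_n=h_{n-1}\quad\text{if elements }n-1\text{ and }n\text{ have the same nonsliding mode.}\tag{6}$$

The *FESD problem* is (4)–(6).

### 3.2. Runge–Kutta steps in a fixed mode

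**Lemma 5.** *Let $(y^*,\alpha^*)$ be regular for $\sigma$. For $y$ near $y^*$ and small $|\ell|$, the equations*

$$v_m=f(X_m,\alpha_m),\quad X_m=y+\ell\sum_la_{ml}v_l,\quad \psi_K(X_m)=\psi_K(y),\quad \alpha_{m,j}=\tfrac{1+\sigma_j}2\ \ (j\notin K)$$

*have a solution that is smooth in $(y,\ell)$. For $\ell\neq0$ it is the only one with all $(v_m,\alpha_m)$ in a fixed neighborhood of $(f(y^*,\alpha^*),\alpha^*)$. With $\Phi_\ell(y)=y+\ell\sum_m b_mv_m$,*

$$X_m=\varphi_{c_m\ell}(y)+\ell^{s+1}R,\qquad\alpha_m=\omega(\varphi_{c_m\ell}(y))+\ell^sR,\qquad\Phi_\ell(y)=\varphi_\ell(y)+\ell^{p+1}R,\tag{7}$$

*where each $R$ denotes a smooth function of $(y,\ell)$.*

*Proof.* Put $U_m=\sum_la_{ml}v_l$. Dividing the constraint by $\ell$ gives

$$\int_0^1D\psi_K(y+\vartheta\ell U_m)\,U_m\,d\vartheta=0.$$

At $\ell=0$ the resulting system is solved by $\alpha_m=\omega(y)$ and $v_m=f(y,\omega(y))$. After elimination of $v$, its Jacobian is $(a_{ml})\otimes\partial w_K/\partial\alpha_K$. This is invertible because the nodes are distinct and nonzero. The implicit function theorem gives smoothness and local uniqueness.

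The exact velocities and multipliers at the times $c_m\ell$ satisfy the divided system up to $O(\ell^s)$, since collocation has stage order $s$. This gives the orders in the first two relations of (7).

The third order is the superconvergence theorem for collocation. The local error in the differential variable is $O(\ell^{p+1})$ for ODEs [10, Section II.7]. The same holds for $\dot y=f(y,z)$, $0=g(y)$ with $g_yf_z$ invertible, consistent initial values, nonzero nodes and $c_s=1$ [11, Theorem VII.4.9]. Taylor's formula makes the remainders smooth. ∎

We call this solution the *$\sigma$-step*. Suppose we take $\sigma^k$-steps of length at most $\bar h$ in a small neighborhood of $I_k$, starting with error at most $\varepsilon$ relative to $x^k$. Summing the local errors in (7) gives, for small $\bar h$ and $\varepsilon$,

$$\begin{aligned}|x_n-x^k(t_n)|&\le C(\varepsilon+\bar h^p),\\ |X_{n,m}-x^k(t_n+c_mh_n)|&\le C(\varepsilon+\bar h^p+h_n^{s+1}),\\ |\alpha_{n,m}-\alpha^k(t_n+c_mh_n)|&\le C(\varepsilon+\bar h^p+h_n^{s}).\end{aligned}\tag{8}$$

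No bound on step ratios is needed.

### 3.3. An exit condition

Conditions (4)–(6) do not determine when sliding ends. For $c_s=1$ define

$$\zeta_n=\prod_j\Big(\lambda^{\rm p}_{n-1,s,j}+\lambda^{\rm n}_{n-1,s,j}+\alpha_{n-1,s,j}(1-\alpha_{n-1,s,j})\Big).$$

This vanishes exactly when a guard of element $n-1$ vanishes at its last stage. The *exit condition* is, for $1\le n<N$,

$$\zeta_n(h_n-h_{n-1})=0,\qquad \zeta_n\sum_{m=1}^s\Big(\alpha_{n-1,s}^\top\lambda^{\rm n}_{n,m}+(e-\alpha_{n-1,s})^\top\lambda^{\rm p}_{n,m}\Big)=0.\tag{9}$$

For feasible elements, it says that neither the step size nor the mode changes where $\zeta_n\ne0$. A coupling like the second sum is used in [7, Eq. (9c)]. Without the factor $\zeta_n$, it would forbid crossings in (1).

## 4. Convergence theory of FESD for the step representation

### 4.1. Main assumptions

Throughout, $x$ is a piecewise regular solution. The existence theorem uses only the first two assumptions.

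**Assumption 6 (Contacts).** All contacts have order at most $s$, and $T$ is not a contact. For each touching point $t\in I_k$, the ratio $\theta=(t-\tau_k)/(\tau_{k+1}-\tau_k)$ is irrational or differs from $c_1,\dots,c_s$.

The condition on $\theta$ is void if the interior nodes are irrational, as for three-stage Radau IIA.

**Assumption 7 (Switches).** All switches are admissible.

**Assumption 8 (Simple switches).** We have $c_s=1$, and:

(a) There are no touching points, and $T$ is not a contact. At each switch exactly one guard $j$ of the incoming arc vanishes, with a simple zero.

(b) At $t=0$ and after each arrival, the new arc starts with positive multiplier guards and at most simple zeros of its state guards. At an exit, $\alpha$ is continuous, only entry $j$ of the mode changes, and the new guard $j$ has a zero of multiplicity two.

(c) We have $|f(y,\alpha)|\le C(1+|y|)$ for $\alpha\in[0,1]^{n_\psi}$. For $t\in I_k$, the only solution of

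$$\alpha_j\in\gamma(w_j(x(t),\alpha))\quad(j\in J),\qquad\alpha_j=\alpha^k_j(t)\quad(j\notin J)\tag{10}$$

is $\alpha^k(t)$. This is required for $J=K(\sigma^k)$ and, if $t=\tau_k$, also for $J=\{j:\psi_j(x(t))=0\}$. For each mode $\rho\succeq\operatorname{sign}\psi(x(t))$, at most one $\alpha\in[0,1]^{n_\psi}$ satisfies $w_{K(\rho)}(x(t),\alpha)=0$ and $\alpha_j=(1+\rho_j)/2$ for $j\notin K(\rho)$.

The uniqueness statements in (c) hold, for example, if $-w_Z$ is strictly monotone in $\alpha_Z$, where $Z$ is the zero set of $\psi(x(t))$. They also hold at crossings as in Proposition 4(b).

### 4.2. Existence of solutions and convergence

**Theorem 9.** *Suppose Assumptions 6 and 7 hold. There are a constant $C$ and an infinite set $\mathcal N\subset\mathbb N$ with bounded gaps such that, for every $N\in\mathcal N$, the FESD problem (4)–(6) has a solution with $0<h_n\le C/N$ and*

$$\max_n|x_n-x(t_n)|\le CN^{-p}.$$

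*Apart from at most $C$ short elements at simultaneous arrivals, it follows the modes $\sigma^0,\dots,\sigma^M$. For $k\ge1$ it enters $\sigma^k$ at a time $\hat\tau_k$ with*

$$|\hat\tau_k-\tau_k|\le CN^{-p/r_k}.$$

*If the last arc has no touching point, then $\mathcal N$ contains all sufficiently large integers.*

For one switching function with $\partial w/\partial\alpha<0$, Assumption 6 alone suffices, by Proposition 4(a). We first treat simultaneous arrivals.

**Lemma 10.** *In the setting of Definition 2, let $\operatorname{sign}\psi(y)$ be resolvable and let $\varepsilon=|y-x^*|$ be small. Then a bounded number of feasible elements, of total length $O(\varepsilon)$, lead from $y$ to a point $y'=x^*+O(\varepsilon)$ with $\operatorname{sign}\psi(y')\preceq\sigma^{k+1}$.*

*Proof.* We use induction along Definition 2. Take $\rho,\beta,v,A$ as there, and consider the $\rho$-step of length $\ell$ from $y$. Its check point $Y_\vartheta$ at relative position $\vartheta\in\{c_1,\dots,c_s,1\}$ satisfies

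$$\rho_j\psi_j(Y_\vartheta)=\rho_j\psi_j(y)+\vartheta\ell\,(\rho_jv_j+o(1))\qquad(\varepsilon,\ell\to0).\tag{11}$$

For $j\in A$ we have $0<\rho_j\psi_j(y)\le C\varepsilon$. Hence $\min_{j\in A}\rho_j\psi_j(Y_1)$ has a first zero $\ell$, with $0<\ell\le C\varepsilon$.

For this $\ell$ and $j\in A$, (11) gives $\rho_j\psi_j(y)\ge\ell(|v_j|-o(1))$. These guards are therefore positive at all $\vartheta<1$. The other state guards with $j\in Z$ are positive at all $Y_\vartheta$ by (11). All remaining guards are positive by continuity.

The element is thus feasible. Its final sign vector is $\rho$ set to zero on a nonempty subset of $A$, so the induction continues. Its depth is bounded because there are finitely many sign vectors. ∎

*Proof of Theorem 9.* Put $h=1/N$. Since $r_k\le s<p$, we have $h^{p/r_k}=o(h)$.

*Step 1: numbers of elements.* Fix an arc. Let $Q$ be a common denominator of its rational ratios $\theta$. By Assumption 6, all but finitely many $n_0\equiv1\pmod Q$ satisfy $n_0\theta-\vartheta\notin\mathbb Z$ for all its ratios $\theta$ and all $\vartheta\in\{c_1,\dots,c_s,1\}$. Fix one such $n_0$.

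A rotation of a torus returns to any neighborhood of its starting point with bounded gaps. Hence there are $\delta_0>0$ and an infinite set $\mathcal N_k$ with bounded gaps such that

$$\operatorname{dist}(n\theta-\vartheta,\mathbb Z)\ge\delta_0\quad\text{for all }n\in\mathcal N_k\text{ and all these }\theta,\vartheta.\tag{12}$$

If the arc has no touching point, take $\mathcal N_k=\mathbb N$.

For $k<M$, choose $N_k\in\mathcal N_k$ with $N_k=N/(M+1)+O(1)$. The construction uses $N_k$ elements on arc $k$ and $O(1)$ further elements at switches. The last arc receives the remaining $N_M$ elements. If $N_M\notin\mathcal N_M$, we change it by $O(1)$, which changes the total by $O(1)$. This gives the assertions on $\mathcal N$.

We construct the solution arc by arc. The induction hypothesis is that feasible elements cover $[0,\hat\tau_k]$ and end at a state $y_k$ with

$$\hat\tau_k-\tau_k=o(h),\qquad y_k-x^k(\hat\tau_k)=O(h^p),\qquad\operatorname{sign}\psi(y_k)\preceq\sigma^k.\tag{13}$$

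This holds for $k=0$.

*Step 2: the end of arc $k$.* Take $N_k$ equal $\sigma^k$-steps from $(\hat\tau_k,y_k)$ to a time $b$, and call the final state $z(b)$. If $k=M$, put $b=T$. Otherwise let $\tau,E,r$ belong to the next switch, and put

$$\delta=(Lh^p)^{1/r}$$

with a large constant $L$. Then $g_j^k(\tau-\delta)\ge cLh^p$ for $j\in E$. For $|b-\tau|\le\delta$ and small $h$, the constants in (8) do not depend on $L$.

In case (i), put $b=\tau-\delta$. In cases (ii) and (iii), $r$ is odd, so also $g_j^k(\tau+\delta)\le-cLh^p$ for $j\in E$. For large $L$, the continuous function

$$b\mapsto\min_{j\in E}\sigma_j^k\psi_j(z(b))$$

changes sign on $[\tau-\delta,\tau+\delta]$. Choose a zero $b$.

*Step 3: feasibility.* Both ends of the grid are within $o(h)$ of the ends of $I_k$. Measured in steps from $\hat\tau_k$, a touching point therefore has position $N_k\theta+o(1)$. By (12) and $c_1>0$, all check times other than $\hat\tau_k$ and $b$ lie in $I_k$, at distance at least $ch$ from every contact.

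At these times the exact state guards are at least $ch^s$, and the exact multiplier guards are at least $ch^{s-1}$. By (8) and $p\ge s+1$, their errors are $O(h^{s+1})$ and $O(h^s)$, respectively. The discrete guards are therefore positive.

At $\hat\tau_k$ only state guards are tested, and (13) makes them nonnegative. Near $b$, the guards outside $E$ are positive by continuity, as are all guards if $k=M$. In cases (ii) and (iii), the guards in $E$ are nonnegative at $b$ by its choice.

*Step 4: exits.* There remains case (i) with $E\ne\emptyset$. Here $r\le s-1$ and the mode is sliding, so (6) allows us to subdivide the last element. Let $H$ be its length and put

$$q=1+1/s,\qquad \ell_i=H^{q^i}\ \ (0\le i\le s),\qquad\ell_{s+1}=0.$$

Replace the last element by the elements $[b-\ell_i,b-\ell_{i+1}]$, $0\le i\le s$. On the $i$th of them, for $j\in E$,

$$g_j^k\ge c(\ell_{i+1}+\delta)^r\ge c\,\ell_{i+1}^{s-1}+cLh^p.$$

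By (8), the error of this guard is at most $C(h^p+\ell_i^s)$. For $i<s$ we have $\ell_i^s=o(\ell_{i+1}^{s-1})$, because $q(s-1)<s$. For $i=s$ we have $\ell_s^s\le H^{2s}=O(h^p)$, because $q^s\ge2$. All these elements are thus feasible when $L$ is large. We again write $z(b)$ for the final state.

*Step 5: the switch.* In cases (i) and (ii), $\psi_j(z(b))=0$ for all $j\in Z$. Hence $\operatorname{sign}\psi(z(b))=\operatorname{sign}\psi(x^*)\preceq\sigma^{k+1}$. By (3) and (8),

$$z(b)-x^{k+1}(b)=O(h^p+\delta^r)=O(h^p).$$

So (13) holds for $k+1$ with $\hat\tau_{k+1}=b$. The mode changes at $b$, and (6) imposes nothing there.

In case (iii), $z(b)=x^*+O(h^p)$ has a resolvable sign vector. Lemma 10 gives (13), with $\hat\tau_{k+1}-\tau=O(h^p)$. At each grid point from $b$ to $\hat\tau_{k+1}$, some surface $j$ has just been reached. The mode before that point has $\rho_jw_j<0$ at $x^*$, and the mode after it has $\rho_jw_j\ge0$. A nonsliding mode determines $w$ at $x^*$, so these are not the same nonsliding mode. Again (6) imposes nothing.

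This completes the construction. The error bound follows from (8) and Lemma 10. At grid points lying between an exact and a discrete switching time, we also use (3). ∎

### 4.3. Convergence of all solutions

The next two lemmas replace the assumption that active sets are predicted correctly.

**Lemma 11.** *Suppose Assumption 8 holds. Consider a sequence of feasible elements whose lengths tend to zero and whose initial states $y$ tend to $x(t)$, with $t\in I_k$. Let $\operatorname{sign}\psi(y)=\pi$, where either $\pi=\sigma^k$, or $t=\tau_k$ and $\pi=\operatorname{sign}\psi(x(t))$.*

*Then the elements are eventually $\sigma^k$-steps, with one exception. If $t$ is an exit time and $\pi_j=0$ for the exiting index $j$, each is eventually a step in one of the two adjacent modes.*

*Proof.* By the growth bound, the stages of an element of length $\ell$ are $y+O(\ell)$. Pass to a subsequence with fixed mode $\rho\succeq\pi$ and with $\alpha_m\to\bar\alpha_m$.

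For $j\in K(\pi)$, divide $\psi_j(X_m)-\psi_j(y)$ by $\ell$. The limit is $\sum_la_{ml}w_j(x(t),\bar\alpha_l)$. It vanishes for $j\in K(\rho)$, so $w_{K(\rho)}(x(t),\bar\alpha_l)=0$ for every $l$. By Assumption 8(c), all $\bar\alpha_l$ equal one vector $\bar\alpha$. For the other $j\in K(\pi)$, the limit then gives $\rho_jw_j(x(t),\bar\alpha)\ge0$. Thus $\bar\alpha$ solves (10) with $J=K(\pi)$, and $\bar\alpha=\alpha^k(t)$.

For $j\in K(\pi)$, we have $\rho_j=0$ if $0<\bar\alpha_j<1$, and $\rho_j=\operatorname{sign}w_j$ if $w_j\ne0$. By Assumption 8(a,b), this gives $\rho_j=\sigma^k_j$ except for the exiting index at an exit. There $\bar\alpha_j\in\{0,1\}$ leaves only the two adjacent modes. Local uniqueness in Lemma 5 identifies the stages. ∎

**Lemma 12.** *Suppose Assumption 8(a,b) holds and $\tau_k$ is an exit time with index $j$. Put $G=\sigma^k_j\psi_j$, and let $\dot G$ be its derivative along the flow of mode $\sigma^k$. Consider a short feasible $\sigma^k$-step of length $\ell$ from a point $y$ near $x(\tau_k)$ with $G(y)=0$. Then $\dot G(y)\ge-C\ell$. Moreover, $G>0$ after this step and after all further short $\sigma^k$-steps in a fixed neighborhood of $x(\tau_k)$.*

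*Proof.* Let $\kappa=\ddot G(x(\tau_k))>0$. Since $c_s=1$ and $p>s$, we have $s\ge2$, and (7) gives

$$G(X_m)=c_m\ell\,\dot G(y)+\tfrac12c_m^2\ell^2(\kappa+o(1)).$$

Feasibility at $m=1$ yields $\dot G(y)\ge-\frac12c_1\ell(\kappa+o(1))$. As $c_1<1$, both $G$ and $\dot G$ are positive at the end of the step. By (7), both then increase from step to step while $\ddot G\ge\kappa/2$. ∎

**Theorem 13.** *Suppose Assumption 8 holds. There is a constant $C$ such that every solution of (4)–(6) with sufficiently small $\bar h=\max_nh_n$ follows the modes $\sigma^0,\dots,\sigma^M$ and satisfies*

$$\max_n|x_n-x(t_n)|\le\begin{cases}C\bar h^{p}&\text{if }x\text{ has no exit, or if (9) holds},\\ C\bar h^2&\text{otherwise.}\end{cases}$$

*Proof.* It suffices to treat an arbitrary sequence of solutions with $\bar h\to0$, and we may pass to subsequences. Let $\varepsilon=\bar h^p$ in the first case and $\varepsilon=\bar h^2$ in the second. We show by induction that a $\sigma^k$-step starts at a grid point $\hat\tau_k\to\tau_k$, from a state $y_k$ with

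$$y_k=x^k(\hat\tau_k)+O(\varepsilon),\qquad\operatorname{sign}\psi(y_k)=\operatorname{sign}\psi(x(\tau_k)).$$

For $k=0$ this is Lemma 11.

Let $b$ be the end of the maximal run of $\sigma^k$-steps from $\hat\tau_k$, and let $z$ be the state there. Estimate (8) applies to the run. If $k<M$, a guard changes sign at $\tau=\tau_{k+1}$, so $b\le\tau+o(1)$. We may thus assume $b\to t\in I_k$.

The state guards that vanish at $\tau_k$ are positive at all grid points of the run that follow $\hat\tau_k$ and lie near $\tau_k$. For simple zeros this holds because they increase strictly by (7). For the double zero it is Lemma 12. Together with (8), this gives $\operatorname{sign}\psi(z)=\sigma^k$, unless $t=\tau$ is an arrival time and $\psi_j(z)=0$ for the arriving index.

Lemma 11 and maximality of the run now leave three possibilities.

*End.* We have $k=M$ and $b=T$.

*Arrival.* We have $t=\tau$ and $\psi_j(z)=0$. By Lemma 11, the next element is a $\sigma^{k+1}$-step. The zero of $g^k_j$ is simple, so $b-\tau=O(\varepsilon)$ and $z=x^{k+1}(b)+O(\varepsilon)$.

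*Exit.* We have $t=\tau$, and the next element is a $\sigma^{k+1}$-step. Since $\alpha$ is continuous at $\tau$,

$$z=x^{k+1}(b)+O(\varepsilon+|b-\tau|^2).\tag{14}$$

Guard $j$ is nonnegative at the last stage of the run. By (8), $b-\tau\le C(\varepsilon+\bar h^s)$. Lemma 12 and (14) give

$$-C\bar h\le\dot G(z)=\kappa(b-\tau)+O(\varepsilon+|b-\tau|^2).$$

Hence $b-\tau=O(\bar h)$, and the error in (14) is $O(\bar h^2)$.

If (9) holds, the change of mode forces a guard to vanish at the last stage. Only guard $j$ can do so. Then $b-\tau=O(\bar h^s)$, and the error in (14) is $O(\bar h^p+\bar h^{2s})=O(\bar h^p)$.

This closes the induction. Between exact and discrete switching times, the adjacent arcs differ by $O(\varepsilon)$. The assertion follows from (8). ∎

### 4.4. Isolated solutions and convergence of sensitivities

Let $x_0(\mu)$ be a smooth family of initial values with $x_0(0)=x_0$ and constant $\operatorname{sign}\psi(x_0(\mu))$. This includes variations of the controls.

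Under Assumption 8(a,b), the implicit function theorem continues the arcs and switching times to smooth functions $x^k(t,\mu)$ and $\tau_k(\mu)$. At an exit, the incoming multiplier solves the algebraic equations of the outgoing mode. By local uniqueness, $\alpha$ remains continuous there. The simple and double zeros of the guards persist, so we obtain solutions $x(t,\mu)$ of (1).

**Theorem 14.** *Suppose Assumption 8(a,b) holds, and fix $c_0>0$. For all large $N$ and every partition $N=N_0+\dots+N_M$ with $N_k\ge c_0N$, problem (4)–(6), (9) has a locally isolated solution with $N_k$ equal elements in mode $\sigma^k$. It depends smoothly on $\mu$ near $0$, and for every multi-index $\nu$,*

$$\Big|\partial_\mu^\nu\big(x_N(\mu)-x(T,\mu)\big)\Big|_{\mu=0}\le C_\nu N^{-p}.$$

*Proof.* Put $h=1/N$. Write $O_\infty(h^q)$ for a smooth function on a fixed neighborhood that is $O(h^q)$ together with each of its derivatives.

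Take $N_k$ equal $\sigma^k$-steps of total duration $\Delta$ from $y$. As functions of $(y,\Delta)$, the final state and the last stage multiplier are

$$\varphi_\Delta(y)+O_\infty(h^p)\qquad\text{and}\qquad\omega(\varphi_\Delta(y))+O_\infty(h^s).\tag{15}$$

To see this, we differentiate the scheme, as is standard for smooth ODEs [14]. The steps form a one-step method with step $1/N_k$ for $y'=\Delta f(y,\omega(y))$, $\Delta'=0$. Since the remainders in (7) are smooth, the differentiated recursion has local error $O(N_k^{-p-1})$ for the variational equations of any fixed order. Summing these errors gives the first relation. The second follows from (7), applied to the last step.

Assume inductively that

$$\hat\tau_k=\tau_k(\mu)+O_\infty(h^s),\qquad y_k=x^k(\hat\tau_k,\mu)+O_\infty(h^p).$$

By (15), ending arc $k$ at time $b$ gives the state $x^k(b,\mu)+O_\infty(h^p)$. For $k<M$, determine $b$ by setting the switching guard to zero at the last stage. This equation reads

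$$g^k_j(b,\mu)+O_\infty(h^q)=0,$$

with $q=p$ at an arrival and $q=s$ at an exit. The exact zero is simple. Hence there is a locally unique smooth root, and implicit differentiation gives $\hat\tau_{k+1}=\tau_{k+1}(\mu)+O_\infty(h^q)$.

By Taylor's formula,

$$x^k(b,\mu)-x^{k+1}(b,\mu)=(b-\tau_{k+1}(\mu))^iR(b,\mu)$$

with $R$ smooth, where $i=1$ at an arrival and $i=2$ at an exit. In both cases $iq\ge p$. This closes the induction, and $b=T$ on the last arc gives the estimate.

All contacts have order at most $2\le s$, and $\hat\tau_k-\tau_k=o(h)$. Step 3 of the proof of Theorem 9 therefore applies at $\mu=0$. All tested guards are positive, except those at the ends of arcs that vanish identically in $\mu$ by construction. So the elements remain feasible for $\mu$ near $0$. Conditions (6) and (9) hold because the steps are equal within arcs and $\zeta_n=0$ at switches.

It remains to prove isolation. Any nearby solution has the same modes, since all guards are positive at the first stage of each element. It has $\zeta_n\ne0$ within arcs, so its steps are equal there. At each switch, (9) forces the switching guard to vanish. Local uniqueness of the roots and of the steps shows that it is the solution just constructed. ∎

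## 5. Examples

We use Radau IIA with $s\ge2$. Then $p=2s-1$ and all $b_l>0$. Time is a state. We need two nonzero error constants:

$$d_1=(s+1)\sum_la_{1l}c_l^s-c_1^{s+1}=-(s+1)\int_0^{c_1}\prod_l(t-c_l)\,dt,\qquad d_2=(p+1)\sum_lb_lc_l^p-1.$$

On an element of length $\ell$, the quadrature of $(p+1)t^p$ has error $d_2\ell^{p+1}$.

**Example 1 (The contact order is sharp).** Put $\kappa=-2c_1^{s+1}/d_1$ and consider

$$\dot y=\kappa(s+1)t^s+1-\alpha,\qquad\psi=y+(1-\kappa)t^{s+1},\qquad y(0)=0.$$

Here $w=(s+1)t^s+1-\alpha$. The unique solution is smooth and has $\psi=t^{s+1}$. It meets all hypotheses of Theorem 9, except that its only contact has order $s+1$.

On the first element, the quadrature of $t^s$ is exact, so

$$\psi(x_1)=h_0^{s+1}+h_0\sum_lb_l(1-\alpha_{0,l})>0.$$

By (5), all $\alpha_{0,l}=1$. But then $\psi(X_{0,1})=h_0^{s+1}(c_1^{s+1}+\kappa d_1)<0$, contradicting (5). The FESD problem has no solution for any $N$.

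**Example 2 (Condition (3) cannot be dropped).** On $[0,2]$, consider

$$\dot y=-(p+1)t^p/d_2+\alpha,\qquad\psi=y+t^{p+1}/d_2+(t-1)^3,\qquad y(0)=0.$$

Here $w=3(t-1)^2+\alpha$. The unique solution crosses at $t=1$ with $r=3$, and its velocity jumps.

Take any FESD solution, and let $t_n$ be the end of its initial run in mode $-1$. Then

$$\psi(x_n)=(t_n-1)^3-\sum_{i<n}h_i^{p+1}.$$

Either $t_n=2$ or this expression vanishes. In the latter case $t_n>1$, and Jensen's inequality gives $t_n-1\ge N^{-p/3}$. In both cases

$$y(t_n)-y_n\ge t_n-1\ge N^{-p/3}.$$

For $s\ge3$, solutions do exist. Steps 2 and 3 apply to the first arc, and on the second arc errors of size $o(h)$ are harmless because its guard has a simple zero. Thus the estimate of [1, Theorem 16] also needs a hypothesis like (3).

**Example 3 (Resolvability cannot be dropped).** We use the classical relay spiral, cf. [12]. Let $\psi=(y_1,y_2,t-1)$, $u_i=2\alpha_i-1$, $y(0)=(1,1)$, $T=1+|d_2|$, and

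$$\dot y=(1-\alpha_3)\begin{pmatrix}-(p+1)t^p\\-1\end{pmatrix}+\alpha_3\begin{pmatrix}-u_1+2u_2\\-2u_1-u_2\end{pmatrix}.$$

For $t>1$ and $y\ne0$, the quantity $|y_1|+|y_2|$ decreases at rate $2$. The unique solution reaches all three surfaces transversally at $t=1$ and then stays at $y=0$. It is piecewise regular with one switch.

By (5), any FESD grid contains $t=1$. The discrete value there is $y=(-d_2\sum_ih_i^{p+1},0)$, which is nonzero and has norm at most $|d_2|$.

Consider a later element that starts at $y\ne0$. One $u_i$ is fixed at $\pm1$, so the other coordinate has stage velocities of one strict sign and cannot slide. The element is therefore an exact straight segment in a closed quadrant. One of $|y_1|,|y_2|$ increases along it, so it again ends at $y\neq0$. Hence $|y_1|+|y_2|$ decreases at rate $2$ until $T$, which is impossible. There is no FESD solution for any $N$.

**Example 4 (Order two is sharp without the exit condition).** Consider the sliding exit from [1, Section 3.1]:

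$$\dot y=t+1-2\alpha,\qquad\psi=y,\qquad y(0)=0,\qquad T=2.$$

Its solution is $y=\frac12\max(t-1,0)^2$, and Assumption 8 holds.

Let $N$ be even and $0\le\delta\le c_1/N$. Use $N/2$ equal sliding elements on $[0,1-\delta]$, with $\alpha=(1+t)/2$ at the stages. Then use $N/2$ equal elements with $\alpha=1$. On the latter, collocation reproduces $\frac12((t-1)^2-\delta^2)$ exactly. Their first stage time is at least $1+\delta$, so (5) holds.

This is a continuum of solutions of (4)–(6), with final errors $\delta^2/2$ as large as $c_1^2/(2N^2)$. In particular, the isolation and order statements of [1, Theorems 15 and 16] do not hold for all solutions at such an exit. Within this family, (9) selects $\delta=0$.

## 6. Summary

The FESD equations of [1] are solvable and attain the order of the collocation method under conditions on the exact trajectory alone. Tangencies are allowed up to the number of stages, and this bound is sharp. For simple switches, the exit condition (9) gives full order for all solutions, and it yields isolated solutions with full-order sensitivities.

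Existence cannot hold for all trajectories with finitely many switches, by Examples 1 and 3. Our conditions are sufficient and are not a characterization. They leave open a tangential arrival that coincides with another arrival, and an arrival that coincides with the vanishing of a multiplier guard.
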